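# A Short Convergence Proof for Joint Learning in the Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rasch model, a user of ability $\theta$ answers an item of difficulty $\beta$ correctly with probability $1/(1+e^{-(\theta-\beta)})$. Agarwal, Shejole and Agarwal (2026) estimate all abilities and difficulties together by a Pólya-Gamma EM algorithm. Their main result is that it converges linearly in the population, and linearly up to a statistical error on a finite sample. Their proof uses a numerical maximization, general convergence theorems for EM, and a coordinatewise comparison of the sample and population updates. We obtain both guarantees from one deterministic inequality. The only probabilistic step is to bound the norm of one sum of independent vectors. The proof allows any initialization, gives a smaller contraction coefficient, and shows that the unspecified constant in the finite-sample bound can be taken to be $1$.

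## 1. Introduction

Item response theory explains test responses through latent properties of users and items. Its basic example is the Rasch model, in which a binary response $X$ satisfies

$$\Pr(X=1\mid\theta,\beta)=\sigma(\theta-\beta),\qquad \sigma(x)=\frac1{1+e^{-x}}.$$

Joint estimation of the parameters is a logistic regression. It can therefore be carried out by the EM algorithm that Scott & Sun (2013) derived from the Pólya-Gamma augmentation of Polson et al. (2013).

Agarwal et al. (2026) develop this algorithm for the Rasch model under the name PGEM, and analyze it in the framework of Balakrishnan et al. (2017). They first show that the population update is contractive. They then bound the difference between the sample and population updates over a ball. This second step is the long one. The user and item updates are coupled ratios, and their numerators and denominators are treated by separate Bernstein, Chernoff and union bounds. We know of no other proof of these guarantees. Appendix A reviews the closest work and the ideas we borrow.

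In this paper we remove the comparison of updates altogether. The M-step solves a linear system $H(\phi)\psi=b$ whose right-hand side does not depend on the current iterate $\phi$. The matrix $H(\phi)$ is Lipschitz in $\phi$, with one small constant that works for *every* dataset. Contraction is therefore deterministic, and randomness enters only through the residual of this system at the target parameter.

**Organization.** Sections 2–4 recall the model, the augmentation and the algorithm. Section 5 states the results, and Section 6 concludes. The complete proof of the main result is in Appendices B.1 and B.2.

## 2. Problem Formulation

**Notation.** We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, $\mathrm{Id}$ is the identity, and $e_j$ is a standard basis vector.

There are $n$ users and $m$ items, and a parameter is a vector $\phi=(\theta,\beta)\in\mathbb R^{n+m}$. The responses $X_{li}\sim\mathrm{Bernoulli}(\sigma(\theta^d_l-\beta^d_i))$ are independent, where $\phi^d$ is the data-generating parameter. Response $(l,i)$ is revealed when $B_{li}=1$. The $B_{li}\sim\mathrm{Bernoulli}(p)$ are independent of one another and of the responses. Let $\mathcal O=\{(l,i):B_{li}=1\}$ and $N=|\mathcal O|$.

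We encode each response as a vector

$$z_{li}=(2X_{li}-1)\begin{bmatrix}e_l\\-e_i\end{bmatrix},\qquad \|z_{li}\|\le\sqrt2,$$

so that its likelihood is $\sigma(z_{li}^\top\phi)$. Two laws of $z$ matter:

- The *population law* is that of $z_{LI}$, with $(L,I)$ uniform on $[n]\times[m]$ and independent of the responses.
- The *sample law*, defined when $N\ge1$, gives mass $1/N$ to each observed $z_{li}$.

One may also impose the centering constraint $\sum_i\beta_i=0$. In that case, work in this subspace and replace each $z_{li}$ by its orthogonal projection onto it. This preserves $z_{li}^\top\phi$ and the bound $\|z_{li}\|\le\sqrt2$, so our proofs cover both conventions.

## 3. Pólya-Gamma Augmentation

The augmentation attaches a latent weight to each response. Given the log-odds $x$, this weight has mean $\kappa(x)=\tanh(x/2)/(2x)$, with $\kappa(0)=1/4$ (Polson et al., 2013). The algorithm uses the weights only through the even function $\kappa$. Since $\tanh(x/2)=2\sigma(x)-1$, the fundamental theorem of calculus gives

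$$x\,\kappa(x)=\sigma(x)-\tfrac12,\qquad \kappa(x)=\int_0^1\sigma'(sx)\,ds. \tag{1}$$

## 4. EM Algorithm

Fix a regularization parameter $\nu>0$, and let $P$ be either law of $z$. Population quantities will carry no subscript, and sample quantities will carry the subscript $N$.

### 4.1. E-step

At the current iterate $\phi$, the regularized objective of Agarwal et al. (2026) is

$$\widetilde Q_P(\psi\mid\phi)=\tfrac12\,\mathbb E_P\big[z^\top\psi-\kappa(z^\top\phi)(z^\top\psi)^2\big]-\tfrac\nu2\|\psi\|^2=b_P^\top\psi-\tfrac12\psi^\top H_P(\phi)\psi,$$

where

$$b_P=\tfrac12\,\mathbb E_P[z],\qquad H_P(\phi)=\nu\,\mathrm{Id}+\mathbb E_P\big[\kappa(z^\top\phi)\,zz^\top\big].$$

### 4.2. M-step

We have $H_P(\phi)\succeq\nu\,\mathrm{Id}$ and $\|b_P\|\le1/\sqrt2$. Hence the objective has a unique maximizer, which satisfies

$$M_P(\phi)=H_P(\phi)^{-1}b_P,\qquad \|M_P(\phi)\|\le\frac1{\sqrt2\,\nu}. \tag{2}$$

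By (1), the residual of the linear system at $\phi$ is

$$b_P-H_P(\phi)\phi=\mathbb E_P\big[\sigma(-z^\top\phi)\,z-\nu\phi\big]. \tag{3}$$

For the population law, this is the gradient of the strongly concave function $F(\phi)=\mathbb E\ln\sigma(z^\top\phi)-\frac\nu2\|\phi\|^2$. Thus $M$ has exactly one fixed point $\phi^*$, namely the maximizer of $F$.

## 5. Theoretical Analysis

As in Agarwal et al. (2026), the M-step is exact and the target is the regularized fixed point $\phi^*$, which in general differs from $\phi^d$. We keep their theorem numbers. We do not need their assumption that $|\theta_l|,|\beta_i|\le1$.

Their theorems also assert the following conditions of Balakrishnan et al. (2017), so we prove these too. Put $\tilde q=\widetilde Q(\cdot\mid\phi^*)$. Gradients are taken in the first argument.

**Property 1** (Gradient smoothness). $\|\nabla\tilde q(\phi)-\nabla\widetilde Q(\phi\mid\phi)\|\le\gamma_S\|\phi-\phi^*\|$.

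**Property 2** (First-order stability). $\|\nabla\tilde q(M(\phi))-\nabla\widetilde Q(M(\phi)\mid\phi)\|\le\gamma_F\|\phi-\phi^*\|$.

**Property 3** ($\mu$-smoothness). $-\nabla^2\tilde q\preceq\mu\,\mathrm{Id}$.

**Property 4** ($\lambda$-strong concavity). $-\nabla^2\tilde q\succeq\lambda\,\mathrm{Id}$.

For $\nu\ge\frac12$, our contraction coefficient $\rho_0$ and their coefficient $\rho$ satisfy

$$\rho_0:=\frac1{10\nu^2}\;<\;\rho:=\frac2{5\nu(4\nu-1)}\;\le\;0.8 .$$

The first half of the main result concerns the population.

**Theorem 5.1.** *Let $\nu\ge\frac12$. Property 4 holds with $\lambda=\nu$, and Property 2 holds at every $\phi$ with $\gamma_F=\frac1{10\nu}<\frac2{5(4\nu-1)}$. Moreover,*

$$\|M(\phi)-\phi^*\|\le\rho_0\|\phi-\phi^*\|\quad\text{for all }\phi.$$

*Hence the population EM iterates satisfy $\|\phi^{(t)}-\phi^*\|\le\rho_0^t\|\phi^{(0)}-\phi^*\|$ from every initial point.*

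A companion result treats gradient EM, which iterates $\phi\mapsto\phi+\alpha\nabla\widetilde Q(\phi\mid\phi)$. The original is proved under the centering constraint and has rate $13/(40\nu+5)$.

**Theorem 5.2.** *Let $\nu>\frac15$, and assume either the centering constraint or $n,m\ge2$. Properties 3 and 4 hold with $\mu=\nu+\frac14$ and $\lambda=\nu$. Property 1 holds with $\gamma_S=\frac15$ whenever $\|\phi-\phi^*\|\le\frac14$ or $\phi\in[-1,1]^{n+m}$. With $\alpha=\frac8{8\nu+1}$ and any initial point, the population gradient EM iterates satisfy*

$$\|\phi^{(t)}-\phi^*\|\le\Big(\frac5{40\nu+5}\Big)^t\|\phi^{(0)}-\phi^*\|.$$

The second half of the main result concerns the sample iterates $\phi^{(t+1)}=M_N(\phi^{(t)})$.

**Theorem 5.3.** *Let $\nu\ge\frac12$ and $\delta\in(0,1)$. The following holds with probability at least $1-\delta$. If $N\ge1$, then for all initial points and all $t\ge0$,*

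$$\|\phi^{(t)}-\phi^*\|\le\rho_0^t\|\phi^{(0)}-\phi^*\|+\frac3{\nu(1-\rho_0)}\cdot\frac{\sqrt{nm}\,\ln(4/\delta)}N. \tag{4}$$

*In particular, with $K=1$,*

$$\|\phi^{(t)}-\phi^*\|\le\rho^t\|\phi^{(0)}-\phi^*\|+\frac{6K}{1-\rho}\cdot\frac{\max\{n,m\}\,\ln\big(4\min\{n,m\}/\delta\big)}N. \tag{5}$$

Inequality (5) is the original conclusion. There it is stated for a sufficiently large $K$, for an initial point within distance $r$ of $\phi^*$, and for $N$ large enough that the last term is at most $r$. Theorem 5.3 gives it for every $r$, without that lower bound on $N$.

*Proof (Sketch).* One EM step multiplies the error by at most $\rho_0$ and adds at most $1/\nu$ times the norm of the residual (3) at $\phi^*$. The population residual is zero. The sample residual, multiplied by $N$, is a sum of $nm$ independent bounded vectors whose means add up to zero. That sum has norm of order at most $\sqrt{nm}$. $\square$

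Appendix B contains the full proofs.

## 6. Conclusion

The population and finite-sample guarantees for PGEM are two cases of one inequality for its linear system. Their proofs use only that the vectors $z_{li}$ are bounded, independent and revealed at random, so they remain valid when the Rasch model is misspecified. Like the original theorems, they require strong regularization of the averaged likelihood, and they do not bound the bias $\|\phi^*-\phi^d\|$.

## Impact Statement

This paper simplifies the analysis of an existing method and introduces no new method or data. Its guarantees concern a regularized target, and do not certify the accuracy of any individual's ability estimate.

## References

Agarwal, T., Shejole, K. S., and Agarwal, A. An efficient joint learning approach for item response theory. *ICML*, PMLR 306, 2026.

Balakrishnan, S., Wainwright, M. J., and Yu, B. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1):77–120, 2017.

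Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Caprio, R., Corenflos, A., and Power, S. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253, 2026.

Dhawan, A., Mao, C., and Pananjady, A. Sharp analysis of EM for learning mixtures of pairwise differences. arXiv:2302.10066, 2023.

Durante, D. and Rigon, T. Conditionally conjugate mean-field variational Bayes for logistic models. *Statistical Science*, 34(3):472–485, 2019.

Ghosh, I., Bhattacharya, A., and Pati, D. Statistical optimality and stability of tangent transform algorithms in logit models. arXiv:2010.13039, 2020.

Jaakkola, T. S. and Jordan, M. I. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10:25–37, 2000.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

Polson, N. G., Scott, J. G., and Windle, J. Bayesian inference for logistic models using Pólya–Gamma latent variables. *JASA*, 108(504):1339–1349, 2013.

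Scott, J. G. and Sun, L. Expectation-maximization for logistic regression. arXiv:1306.0040, 2013.

Wu, C., Yang, C., Zhao, H., and Zhu, J. On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519, 2016.

## A. Related Work

We first discuss the algorithm, and then the proof technique.

The quadratic surrogate of Section 4 goes back to Jaakkola & Jordan (2000). Scott & Sun (2013) give the matrix form of the update, and deduce convergence to the posterior mode from the ascent property. Durante & Rigon (2019) interpret the surrogate probabilistically and compare its convergence rate with that of a uniform quadratic bound. For the related variational iteration, Ghosh et al. (2020) prove local stability, and global convergence for semi-orthogonal designs. Caprio et al. (2026) prove local Wasserstein contraction of that iteration. As in our proof, they control a difference of weighted precision matrices. These results do not supply the bounds of Section 5.

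Balakrishnan et al. (2017) pass from the population to the sample through a uniform bound on $\|M_N-M\|$. Wu et al. (2016) avoid this bound by splitting the sample gradient at the target into a gradient difference and a statistical error. The decomposition in our Lemma 2 is theirs, specialized to a quadratic objective. In their general theory, the contraction coefficient is random and needs its own concentration bounds. What we add is that for PGEM it is at most $1/(10\nu^2)$ on every dataset. Dhawan et al. (2023) also prove contraction of a sample EM operator directly, for a mixture model.

The theorems themselves and the constant $1/20$ in Lemma 1 are due to Agarwal et al. (2026), who verify that constant numerically. Their finite-sample proof treats summands containing coordinates of $M_N(\phi)$ as independent (the term $A_1$ in their equation (36)), although these coordinates depend on the whole sample. This difficulty does not arise below, because our summands are evaluated at the deterministic point $\phi^*$. Bounding the norm of a sum by its second moment and bounded differences is standard (Boucheron et al., 2013, Chapter 6).

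## B. Convergence Analysis of PGEM

Beyond calculus and linear algebra, we use one result.

**Bounded differences inequality** (McDiarmid, 1989). *Let $f$ be a real function of $k$ independent random elements, and suppose that changing any one of them changes $f$ by at most $d$. Then $f\le\mathbb Ef+d\sqrt{k\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

### B.1. One EM Step

**Lemma 1.** *We have $0<\kappa\le\frac14$ and $|\kappa'|\le\frac1{20}$ on $\mathbb R$.*

*Proof.* Put $h=\tanh(x/2)\in(-1,1)$. Then $\sigma'(x)=\frac14(1-h^2)\in(0,\frac14]$, and

$$|\sigma''(x)|=\tfrac14|h|(1-h^2)\le\tfrac1{6\sqrt3}<\tfrac1{10},$$

the maximum being at $h^2=\frac13$. The integral in (1) now gives $0<\kappa\le\frac14$ and $|\kappa'(x)|\le\int_0^1\frac s{10}\,ds=\frac1{20}$. $\square$

**Lemma 2.** *For any law $P$ on $\{\|z\|\le\sqrt2\}$ and any $\phi$,*

$$\|M_P(\phi)-\phi^*\|\le\rho_0\|\phi-\phi^*\|+\frac1\nu\big\|b_P-H_P(\phi^*)\phi^*\big\|.$$

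*Proof.* By Lemma 1,

$$\|H_P(\phi)-H_P(\phi^*)\|\le\tfrac1{20}\,\mathbb E_P\big[\|z\|^3\big]\,\|\phi-\phi^*\|\le\tfrac{\sqrt2}{10}\|\phi-\phi^*\|. \tag{6}$$

Since $H_P(\phi)M_P(\phi)=b_P$,

$$H_P(\phi)\big(M_P(\phi)-\phi^*\big)=\big(H_P(\phi^*)-H_P(\phi)\big)\phi^*+\big(b_P-H_P(\phi^*)\phi^*\big).$$

The left side has norm at least $\nu\|M_P(\phi)-\phi^*\|$. By (2), $\|\phi^*\|=\|M(\phi^*)\|\le1/(\sqrt2\nu)$. So by (6), the first term on the right has norm at most $\frac1{10\nu}\|\phi-\phi^*\|$. Divide by $\nu$. $\square$

### B.2. The Main Result

*Proof of Theorem 5.1.* For the population law, $b=H(\phi^*)\phi^*$. Lemma 2 is then the claimed contraction, and iterating it gives the rate.

Property 4 holds because $-\nabla^2\tilde q=H(\phi^*)\succeq\nu\,\mathrm{Id}$. The gradient difference in Property 2 equals $(H(\phi)-H(\phi^*))M(\phi)$. By (2) and (6), its norm is at most $\frac1{10\nu}\|\phi-\phi^*\|$. $\square$

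*Proof of Theorem 5.3.* Define

$$g(z)=\sigma(-z^\top\phi^*)\,z-\nu\phi^*,\qquad S=\sum_{l=1}^n\sum_{i=1}^mB_{li}\,g(z_{li}).$$

By (3), the sample residual at $\phi^*$ is $S/N$. Iterating Lemma 2 for the sample law gives, for every nonempty dataset, every initial point and every $t$,

$$\|\phi^{(t)}-\phi^*\|\le\rho_0^t\|\phi^{(0)}-\phi^*\|+\frac{\|S\|}{\nu(1-\rho_0)N}. \tag{7}$$

It remains to bound $\|S\|$. The $nm$ summands of $S$ are independent, and each has norm at most $\sqrt2+\nu\|\phi^*\|\le c:=3/\sqrt2$. By (3) for the population law,

$$\mathbb ES=pnm\,\big(b-H(\phi^*)\phi^*\big)=0.$$

Variances of independent vectors add, so $\mathbb E\|S\|^2\le c^2nm$ and hence $\mathbb E\|S\|\le c\sqrt{nm}$. Changing one summand changes $\|S\|$ by at most $2c$. By the bounded differences inequality, with probability at least $1-\delta$,

$$\|S\|\le3\sqrt{nm}\,\Big(1+\sqrt{\ln(1/\delta)}\Big)\le3\sqrt{nm}\,\ln(4/\delta). \tag{8}$$

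The last step uses $1+\sqrt x\le\frac54+x\le\ln4+x$.

Substituting (8) into (7) gives (4). Inequality (5) follows because $\rho_0<\rho<1$, $3/\nu\le6$, $\sqrt{nm}\le\max\{n,m\}$ and $\min\{n,m\}\ge1$. $\square$

This completes the proof of the main result. The two remaining subsections are supplements.

### B.3. The First-Order Variant

*Proof of Theorem 5.2.* For $u=(\theta,\beta)$ we have $\mathbb E(z^\top u)^2=\mathbb E(\theta_L-\beta_I)^2$. This equals $\|\theta\|^2/n+\|\beta\|^2/m$ under centering, and is at most twice that quantity in general. Under either hypothesis, therefore, $\mathbb E[zz^\top]\preceq\mathrm{Id}$. Since $\kappa$ and $\sigma'$ take values in $(0,\frac14]$, both

$$H(\phi)\qquad\text{and}\qquad-\nabla^2F(\phi)=\nu\,\mathrm{Id}+\mathbb E\big[\sigma'(z^\top\phi)\,zz^\top\big]$$

have spectrum in $[\nu,\nu+\frac14]$. The first of these gives Properties 3 and 4.

By (3), the gradient EM map is $\phi\mapsto\phi+\alpha\nabla F(\phi)$, which fixes $\phi^*$. Its Jacobian is symmetric, with spectrum in

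$$\big[1-\alpha(\nu+\tfrac14),\;1-\alpha\nu\big]=\Big[-\frac1{8\nu+1},\;\frac1{8\nu+1}\Big].$$

The map is thus Lipschitz with constant $\frac1{8\nu+1}=\frac5{40\nu+5}$, which is the claimed rate.

For Property 1, note that $\mathbb E[zz^\top]\preceq\mathrm{Id}$ implies $\|b\|\le\frac12$, so $\|\phi^*\|\le\frac1{2\nu}<\frac52$. If $\|\phi-\phi^*\|\le\frac14$, then $|z^\top\phi|\le\frac{11}4\sqrt2<4$. If $\phi\in[-1,1]^{n+m}$, then $|z^\top\phi|\le2$. In both cases, Lemma 1 and Cauchy–Schwarz give, for every unit vector $u$,

$$u^\top\big(H(\phi)-H(\phi^*)\big)\phi\le\tfrac4{20}\,\mathbb E\big[\,|z^\top u|\,|z^\top(\phi-\phi^*)|\,\big]\le\tfrac15\|\phi-\phi^*\|.$$

The vector $(H(\phi)-H(\phi^*))\phi$ is the gradient difference in Property 1. $\square$

### B.4. Conditioning on the Sample Size

In Theorem 5.3, as in the original proof, $N$ is random. The theorem also holds when $N$ is fixed, and the error is then free of the dimensions.

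**Proposition B.1.** *Conditionally on $N=k\ge1$, Theorem 5.3 holds with $3\sqrt k$ in place of $\sqrt{nm}$ in (4), and with $K=3$ in (5).*

*Proof.* Only the bound on $\|S\|$ changes. Number the pairs $(l,i)$ from $1$ to $T=nm$. The set $\mathcal O$ is now a uniform $k$-subset, which we generate by the Fisher–Yates shuffle. Take independent $J_s$ uniform on $\{s,\dots,T\}$, form the product of transpositions $\pi=(1\,J_1)\circ\cdots\circ(k\,J_k)$, and observe $\pi(1),\dots,\pi(k)$. Generate the response at $\pi(s)$ from an independent uniform variable $U_s$. Then $S=\sum_{s\le k}Y_s$, where $Y_s=g(z_{\pi(s)})$.

Changing the pair $(J_s,U_s)$ affects only $Y_s$ and at most two other summands, so it changes $\|S\|$ by at most $6c$. The means $v_j=\mathbb Eg(z_j)$ sum to zero, so for $s\ne s'$,

$$\mathbb E\big[Y_s^\top Y_{s'}\big]=\frac{\sum_{j\ne j'}v_j^\top v_{j'}}{T(T-1)}=-\frac{\sum_j\|v_j\|^2}{T(T-1)}\le0.$$

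Hence $\mathbb E\|S\|\le c\sqrt k$. As in (8), bounded differences give $\|S\|\le9\sqrt k\,\ln(4/\delta)$ with probability at least $1-\delta$. Substitute this into (7), and use $k\le nm$ to obtain (5). $\square$
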